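# Coefficient Encoding and Noise Gain in Linear Time-Invariant Output Feedback Control of Reaction Diffusion PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural operator controller for $u_t=u_{xx}+\lambda(x)u$ compresses the reaction coefficient into a code. It then generates the boundary input from this code and the flux at the opposite boundary. This paper determines the cost of the compression when each code selects a linear time-invariant controller of arbitrary order. The cost is the worst-case $H^\infty$ gain from measurement error to control input over $\|\lambda\|_\infty\le B$, for large $B$. With $N$ optimally chosen linear sensors and a continuous embedding of dimension $d$, the logarithm of the least gain is, up to absolute constant factors,
$$\sqrt B+\frac{B^{3/2}}{(\log B+\min\{d,\log N\})^2}.$$
With $b\ge2\log_2B$ bits it is of order $\sqrt B+B^{3/2}/(b+\log^2B)$. With finitely many point sensors and no smoothness bound on $\lambda$, it is of order $B^2$, as with no information at all. Rational controllers attain these orders. For $d\le c\sqrt B$, the lower bound in $d$ also holds under every sampling period, and hence for the linearization of a DeepONet-LSTM controller.

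**Index Terms:** Reaction diffusion PDE, output feedback, neural operator, simultaneous stabilization, lower bounds.

## I. Introduction

Backstepping stabilizes a reaction diffusion PDE from one boundary measurement when the whole reaction coefficient is known [1]. Neural operators can replace the kernel computations in such designs [2], [3]. Zhang, Qi and Jiang [4] learn the entire output feedback law. Their network reads the coefficient at finitely many points, compresses the readings into a vector $z_\lambda$, and passes this vector and the measurement to an LSTM. Their analysis does not quantify how many sensors or embedding coordinates are needed. Since two coefficients with the same embedding receive the same controller, these numbers limit what any training procedure can achieve. This paper determines that limit for linear time-invariant (LTI) feedback, the class to which the backstepping law belongs.

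Existing lower bounds in operator learning concern the approximation of prescribed operators [5], [6]. The same is true of continuous nonlinear widths [7] and of the metric complexity of linear systems [8]. Applied to backstepping, such bounds leave open whether a different controller could work with a much shorter code.

A closer line of work studies controllers shared by several plants. It includes simultaneous stabilization [9], optimal gain margins [10], and finite controller coverings [11]–[13]. In particular, Fu [11] counts the controllers needed to stabilize a family of finite-dimensional plants, and Preiss and Sukhatme [13] study coverings with a suboptimality constraint. For parabolic equations with known coefficients, costs exponential in the square root of a large parameter are familiar [14]. We know of no earlier bounds relating the closed-loop gain of such a PDE to the size of its coefficient code.

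The lower bounds here come from comparing two closed loops that share a controller. The many unstable modes force the ratio of their characteristic functions to be close to one. Diffusion across the domain acts like a delay and forces the same ratio to be close to its open-loop value. Both can hold only if the two plants are very close.

Several tools are borrowed. The ratio is the unit used in [9], and logarithms of units were used in [15]. Conformal treatment of real uncertainty goes back to [10], the conflict between delay and instability to [16], and the antipodal argument to [7].

The contributions, all for large $B$ and with constants independent of $B,N,d,b$, are as follows.

- For continuous-time LTI controllers, we determine the order of the logarithm of the least noise gain for every number $N\ge1$ of linear sensors and every continuous embedding dimension $d\ge1$. We do the same for codes of $b\ge2\log_2B$ bits. The full-information gain $e^{O(\sqrt B)}$ requires $d\ge c\sqrt B$, $N\ge e^{c\sqrt B}$ and $b\ge cB$.
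- In the same controller class, point sensors give gain $\exp(\Theta(B^2))$ on the coefficient ball of [4]. The single number $\int_0^1\lambda$ lowers this to $\exp(\Theta(B^{3/2}/\log^2B))$.
- For $d\le c\sqrt B$, the lower bound in $d$ extends to sampled linear controllers. It therefore applies to the linearized network of [4], whatever its width and time step.

Section II formulates the problem, and Section III studies two plants under one controller. Section IV proves the lower bounds. Section V constructs matching controllers, and Section VI concludes.

### Notation

Let $\mathbb C_+=\{\operatorname{Re}s>0\}$, and let $H^\infty$ be the space of bounded analytic functions on $\mathbb C_+$. A function of $s$ is *real* if it commutes with conjugation. We write $\bar\lambda=\int_0^1\lambda\,dx$ and
$$\mathcal K_B=\{\lambda\in C([0,1]):\|\lambda\|_\infty\le B\}.$$
Throughout, $B$ exceeds a sufficiently large absolute constant. The constants $c,C>0$ are absolute unless stated otherwise, and $f\asymp g$ means $cg\le f\le Cg$.

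## II. Output Feedback with an Encoded Coefficient

### A. Plant and noise gain

The plant is that of [4]:
$$u_t=u_{xx}+\lambda(x)u,\quad u(0,t)=0,\quad u(1,t)=U(t),\quad p(t)=u_x(0,t).\tag{1}$$
Its transfer function from $U$ to $p$ is $1/\varphi_\lambda$. Here $\varphi_\lambda(s)=y(1)$, where $y''=(s-\lambda)y$, $y(0)=0$ and $y'(0)=1$.

Let $s_1(\lambda)>s_2(\lambda)>\cdots$ be the Dirichlet eigenvalues of $\partial_x^2+\lambda$. For bounded measurable $\lambda$, the product formula [17, Ch. 2] and the min-max principle give
$$\varphi_\lambda(s)=\prod_{j\ge1}\frac{s-s_j(\lambda)}{j^2\pi^2},\qquad |s_j(\lambda)+j^2\pi^2|\le\|\lambda\|_\infty.\tag{2}$$
For a constant coefficient $t$, we have $\varphi_t(s)=\sigma(s-t)$ with $\sigma(s)=\sinh\sqrt s/\sqrt s$.

A *controller* is any real meromorphic function $K$ on $\mathbb C_+$. It may be unstable or infinite-dimensional. It acts by $U=-K(p+\nu)+\Delta U$, where $\nu$ is a measurement error and $\Delta U$ is an actuation error. Set
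$$S_\lambda=\frac{\varphi_\lambda}{\varphi_\lambda+K},\qquad R_\lambda=KS_\lambda=\varphi_\lambda(1-S_\lambda).\tag{3}$$
We say that $K$ *stabilizes* $\lambda$ if the four closed-loop maps $S_\lambda$, $R_\lambda$, $S_\lambda/\varphi_\lambda$ and $R_\lambda/\varphi_\lambda$ belong to $H^\infty$. The *noise gain*, from $\nu$ to $U$, is then $\gamma(\lambda,K)=\|R_\lambda\|_\infty$. Otherwise we set $\gamma(\lambda,K)=\infty$.

### B. Encoders

An encoder $E$ maps $\lambda\in\mathcal K_B$ to a code $z$, and an arbitrary rule assigns a controller $K_z$ to each code. For a class $\mathcal E$ of encoders, define
$$\Gamma(\mathcal E)=\inf_{E\in\mathcal E}\ \inf_{z\mapsto K_z}\ \sup_{\lambda\in\mathcal K_B}\gamma(\lambda,K_{E(\lambda)}).$$
We consider three classes.

- $\mathcal E_{N,d}$, for $N,d\ge1$, consists of the maps $E_0\circ L$ with $L:C([0,1])\to\mathbb R^N$ bounded linear and $E_0:\mathbb R^N\to\mathbb R^d$ continuous. For $N=\infty$, it consists of all continuous maps $\mathcal K_B\to\mathbb R^d$.
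- $\mathcal E_b$ consists of all maps with at most $2^b$ values.
- $\mathcal E_{\rm pt}$ consists of all maps that depend only on the values of $\lambda$ at a fixed finite set of points, of any size.

The rates to be established for the first two classes are
$$\ell_{N,d}=\sqrt B+\frac{B^{3/2}}{(\log B+\min\{d,\log N\})^2},\qquad \ell_b=\sqrt B+\frac{B^{3/2}}{b+\log^2B}.\tag{4}$$

### C. Dependence on the coefficient

Put $\psi_\lambda=\varphi_\lambda/\sigma$ and $\Sigma=\{|\arg s|\le3\pi/4,\ |s|\ge2B\}$. On $\Sigma$, define
$$\Phi_\lambda=\log\psi_\lambda=\sum_j\log\frac{s-s_j(\lambda)}{s+j^2\pi^2},$$
using principal logarithms in the sum.

**Lemma 1 (Transfer function estimates).** *Let $\lambda,\lambda'$ be measurable and bounded by $B$, and let $V(x)=\int_0^x(\lambda-\lambda')$.*

*(i) On $\overline{\mathbb C}_+$, we have $1\le|\sigma(s)|\le e^{\sqrt{|s|}}$ and $|\psi_\lambda|\le e^{\sqrt B}$. If $\operatorname{Re}s\ge B$, then $|\varphi_\lambda(s)|\ge\varphi_\lambda(\operatorname{Re}s)\ge\sigma(\operatorname{Re}s-B)$.*

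*(ii) On $\Sigma$,*
$$|\Phi_\lambda-\Phi_{\lambda'}|\le C\min\big\{\|\lambda-\lambda'\|_\infty|s|^{-1/2},\ (B\|V\|_\infty)^{1/2}\big\}.$$

*(iii) On $\Sigma$,*
$$\Big|\Phi_\lambda+\frac{\bar\lambda}{2\sqrt s}\Big|\le C\big(B^2|s|^{-3/2}+B|s|^{-1}\big).$$

*Proof.* Part (i) follows factor by factor from (2).

On $\Sigma$ we have $|s+j^2\pi^2|\ge\sqrt2B$, and therefore $|s-s_j|\ge c(|s|+j^2)$. Along $\lambda_t=\lambda'+t(\lambda-\lambda')$, with normalized eigenfunctions $e_j$,
$$\frac{ds_j}{dt}=\int_0^1(\lambda-\lambda')e_j^2\,dx=-2\int_0^1Ve_je_j'\,dx.\tag{5}$$
Since $\|e_j'\|_{L^2}^2\le j^2\pi^2+2B$, this derivative is bounded in modulus both by $\|\lambda-\lambda'\|_\infty$ and by $C(j+\sqrt B)\|V\|_\infty$. Divide by $|s-s_j|$ and sum over $j$. The first bound gives the first estimate in (ii). The geometric mean of the two bounds gives the second.

For (iii), let $\mathcal R_t=(s-\partial_x^2-t\lambda)^{-1}$. By (5), $\partial_t\Phi_{t\lambda}=-\operatorname{tr}(\lambda\mathcal R_t)$. The squared Hilbert–Schmidt norm of $\mathcal R_t$ is at most $C|s|^{-3/2}$. The resolvent identity thus gives
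$$|\operatorname{tr}(\lambda\mathcal R_t)-\operatorname{tr}(\lambda\mathcal R_0)|\le CB^2|s|^{-3/2}.$$
With $\kappa=\sqrt s$, the kernel of $\mathcal R_0$ has diagonal
$$\frac{\cosh\kappa-\cosh\kappa(1-2x)}{2\kappa\sinh\kappa}.$$
This differs from $1/(2\kappa)$ by at most $C/|s|$ in $L^1(0,1)$. Integration over $t\in[0,1]$ proves (iii). ∎

## III. Two Coefficients Sharing One Controller

Let $\ell\ge\sqrt B$. Call $K$ *$\ell$-admissible* for $\lambda$ if $\varphi_\lambda+K$ has no zero in $\mathbb C_+$ and $|R_\lambda|\le e^\ell$ there. This holds whenever $\gamma(\lambda,K)\le e^\ell$.

Suppose that $K$ is $\ell$-admissible for $\lambda_1,\lambda_2\in\mathcal K_B$, and index the associated functions by $1,2$. By (3),
$$|1-S_i|\le e^\ell/|\varphi_i|.\tag{6}$$
The function
$$W=\frac{\varphi_2+K}{\varphi_1+K}=1+S_1\Big(\frac{\varphi_2}{\varphi_1}-1\Big)=\frac{S_1\varphi_2}{S_2\varphi_1}\tag{7}$$
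is analytic and zero-free on $\mathbb C_+$. It tends to $1$ at infinity, by (6) and Lemma 1.

Let $w=\log W$ be the branch that is real on the positive axis. On $\operatorname{Re}s\ge2B$, set
$$\Lambda=\Phi_2-\Phi_1,\qquad v=w-\Lambda=\log(S_1/S_2).$$
We show that $v$ is small at large real $s$, while $w$ is small at moderate real $s$.

### A. The effect of diffusion

**Lemma 2 (Decay of $v$).** *Let $\max\{4B,50\ell\}\le\xi\le25\ell^2$ and $M\ge1$. Assume that $|\operatorname{Re}v|\le M$ throughout $\operatorname{Re}s\ge\xi/2$, or that $|\operatorname{Im}v|\le M$ throughout this half-plane. Then*
$$|v(\xi)|\le CMe^{-\xi/(50\ell)}.$$

*Proof.* Set $f=\tan(\pi v/4M)$ in the first case and $f=\tanh(\pi v/4M)$ in the second. In both cases $|f|\le1$.

On $\operatorname{Re}s\ge25\ell^2$, Lemma 1(i) and (6) give $|1-S_i|\le e^\ell/\sigma(24\ell^2)\le e^{-2\ell}$. Hence $|f|\le e^{-\ell}$ there. The three-lines theorem on $\xi/2\le\operatorname{Re}s\le25\ell^2$ yields
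$$|f(\xi)|\le e^{-\xi/(50\ell)}\le e^{-1}.$$
Since $v(\xi)$ is real, inverting $\tan$ or $\tanh$ proves the claim. ∎

### B. The effect of the unstable modes

Let $n$ be the least positive integer such that $\tau:=\pi^2(n+\frac12)^2\ge B/2$. Then $n\asymp\sqrt B$ and $\tau\le0.6B$. Write
$$s_j^0=\tau-j^2\pi^2,\qquad \mathcal N=\{\lambda\in C([0,1]):\|\lambda-\tau\|_\infty\le1\}\subset\mathcal K_B.$$
Every $\lambda\in\mathcal N$ satisfies $|s_j(\lambda)-s_j^0|\le1$ and has exactly $n$ positive eigenvalues.

We have $|s_j^0|\ge\pi^2(n+\frac12-j)^2>2$, so $\sum_j|s_j^0|^{-1}\le C$. Also $|\varphi_\tau(i\omega)|\ge|\varphi_\tau(0)|=\tau^{-1/2}$. It follows from (2) that, for $\lambda,\lambda'\in\mathcal N$,
$$|\varphi_\lambda/\varphi_{\lambda'}|\le C,\qquad|1/\varphi_\lambda|\le C\sqrt B\qquad\text{on }\operatorname{Re}s=0.\tag{8}$$
Call a pair $\lambda_1,\lambda_2\in\mathcal N$ *ordered* if $s_j(\lambda_1)\le s_j(\lambda_2)$ for all $j\le n$.

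**Lemma 3 (Decay of $w$).** *For an ordered pair, $|\operatorname{Re}w|\le2\ell$ on $\mathbb C_+$, and*
$$|w(\xi)|\le C\ell\,e^{-cB^{3/2}/\xi},\qquad\xi\ge B.$$

*Proof.* By (6)–(8), the upper limit of $|W|$ at the imaginary axis is at most $C\sqrt Be^\ell\le e^{2\ell}$. The same holds for $1/W$ by symmetry. The maximum principle gives the first claim.

By (2) and the ordering, $(-1)^j\varphi_2(s_j(\lambda_1))\ge0$ for $j\le n$. Hence $\varphi_2-\varphi_1$ vanishes somewhere in $[s_{j+1}(\lambda_1),s_j(\lambda_1)]$ for each $j<n$. Taking odd $j\le n/2-1$ gives at least $c\sqrt B$ distinct zeros $y_i\in[B/4,B]$.

At these points $W=1$. Since $w$ is real there, $w(y_i)=0$. The function $f=\tan(\pi w/8\ell)$ is bounded by one and vanishes at each $y_i$. Division by the Blaschke factors gives
$$|f(\xi)|\le\prod_i\frac{\xi-y_i}{\xi+y_i}\le\exp\Big(-\frac2\xi\sum_iy_i\Big)\le e^{-cB^{3/2}/\xi}.$$
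Finally, $|w(\xi)|\le(8\ell/\pi)|f(\xi)|$. ∎

**Proposition 1 (Obstruction to a common controller).** *For each $A\ge1$ there is $\epsilon\in(0,1/50)$, depending only on $A$, with the following property. Let*
$$\log B\le D\le\frac{\epsilon\sqrt B}4,\qquad r=\frac{\epsilon B^{3/2}}D,\qquad\ell=\frac{\epsilon^2B^{3/2}}{D^2}.\tag{9}$$
*If an ordered pair satisfies $\max_{[r,2r]}|\Lambda|\ge e^{-AD}$, then no controller is $\ell$-admissible for both coefficients.*

*Proof.* The choices (9) give $\ell\ge\sqrt B$, $r\ge4B$ and $50\ell\le r\le\ell^2$. Suppose that a common controller exists.

Lemma 1(ii) gives $|\Lambda|\le1$ on $\operatorname{Re}s\ge2B$, so $|\operatorname{Re}v|\le3\ell$ there. For $\xi\in[r,2r]$, Lemmas 2 and 3 now give
$$|\Lambda(\xi)|\le|w(\xi)|+|v(\xi)|\le C\ell\,e^{-cD/\epsilon}.$$
Since $\ell\le e^{2D}$, the right side is less than $e^{-AD}$ when $\epsilon$ is small. This is a contradiction. ∎

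## IV. Lower Bounds on the Noise Gain

### A. Embeddings, linear sensors and finite codes

To apply Proposition 1, we construct coefficients with identical unstable eigenvalues whose transfer functions can be distinguished on $[r,2r]$.

**Lemma 4 (A family with fixed unstable spectrum).** *There is an absolute constant $A$ with the following property. For every integer $1\le k\le\sqrt B$ and every $r\in[4B,B^{3/2}]$, there is a continuous map $\alpha\mapsto\lambda_\alpha$ from $[-1,1]^{k+1}$ to $\mathcal N$ such that $s_j(\lambda_\alpha)=s_j^0$ for $j\le n$, and*
$$\max_{[r,2r]}|\Phi_{\lambda_\alpha}-\Phi_{\lambda_{\alpha'}}|\ge e^{-A(k+\log B)}|\alpha-\alpha'|_\infty.\tag{10}$$

*Proof.* Set $m_i=\lceil\sqrt r\rceil+i\lfloor\sqrt r/k\rfloor$ and $t_i=-s^0_{m_i}$ for $0\le i\le k$. Then $n<m_i\le3\sqrt r$, $t_i\in[r,90r]$ and $t_{i+1}-t_i\ge r/k$.

We first show that, for an absolute $A_0$ and all $\alpha\in\mathbb R^{k+1}$,
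$$H:=\max_{\xi\in[r,2r]}\Big|\sum_i\frac{\alpha_i}{\xi+t_i}\Big|\ge e^{-A_0(k+\log B)}|\alpha|_\infty.\tag{11}$$
Write the sum as $P(\xi)/\prod_i(\xi+t_i)$ with $\deg P\le k$. Then $|P|\le(92r)^{k+1}H$ on $[r,2r]$. Chebyshev's bound for the growth of a polynomial outside an interval gives $|P(-t_i)|\le366^k(92r)^{k+1}H$. On the other hand,
$$|P(-t_i)|=|\alpha_i|\prod_{l\ne i}|t_l-t_i|\ge|\alpha_i|(r/k)^k\,i!\,(k-i)!\ge|\alpha_i|\Big(\frac r{2e}\Big)^k.$$
Thus $|\alpha|_\infty\le C^krH$, which proves (11).

Next, let $\|q\|_\infty,\|q'\|_\infty\le\delta\le1$. The gaps between the $s_j^0$ are at least $3\pi^2$. Along the segment from $\tau+q'$ to $\tau+q$, the component of $e_j$ orthogonal to $\sin j\pi x$ therefore has norm at most $C\delta$. By (5), uniformly in $j$,
$$s_j(\tau+q)-s_j(\tau+q')=\int_0^1(q-q')(1-\cos2\pi jx)\,dx+O(\delta\|q-q'\|_\infty).\tag{12}$$

Take $\eta=e^{-(A_0+2)(k+\log B)}$. For $\alpha\in[-1,1]^{k+1}$ and $a\in[-1,1]^n$, let
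$$q_{\alpha,a}=\eta\sum_{i=0}^k\alpha_i\cos2\pi m_ix+\eta\sum_{j=1}^na_j\cos2\pi jx.$$
There are at most $2\sqrt B$ terms. By (12), the map
$$\Psi_j(\alpha,a)=a_j+\frac2\eta\big(s_j(\tau+q_{\alpha,a})-s_j^0\big),\qquad j\le n,$$
has Lipschitz constant at most $C\eta B\le1/2$ in the maximum norm. It also vanishes at the origin. Hence $\Psi(\alpha,\cdot)$ has a unique fixed point $a(\alpha)\in[-1,1]^n$, and $|a(\alpha)-a(\alpha')|_\infty\le|\alpha-\alpha'|_\infty$.

The coefficient $\lambda_\alpha=\tau+q_{\alpha,a(\alpha)}$ has the required unstable eigenvalues. For $\xi\in[r,2r]$, insert (12) for $j>n$ into the series for $\Phi$. Since $\sum_j(\xi-s_j^0)^{-1}\le C$,
$$\Phi_{\lambda_\alpha}(\xi)-\Phi_{\lambda_{\alpha'}}(\xi)=\frac\eta2\sum_i\frac{\alpha_i-\alpha_i'}{\xi+t_i}+O(\eta^2B|\alpha-\alpha'|_\infty).$$
By (11) and the choice of $\eta$, the maximum of the first term exceeds twice the error. This proves (10) with $A=2A_0+3$. ∎

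**Theorem 1 (Lower bounds for compressed coefficients).** *For all $1\le N\le\infty$, $d\ge1$ and $b\ge1$,*
$$\log\Gamma(\mathcal E_{N,d})\ge c\,\ell_{N,d},\qquad\log\Gamma(\mathcal E_b)\ge c\,\ell_b.$$

*Proof.* *One known coefficient.* Let $K$ stabilize $\tau$. By (3), $R_\tau$ vanishes at $s_1^0,\dots,s_n^0$, and $R_\tau'(s_1^0)=\sigma'(-\pi^2)=1/(2\pi^2)$. For $2\le j\le n/2$, we have $(s_1^0-s_j^0)/(s_1^0+s_j^0)\le1/7$. Division by the Blaschke factors gives
$$\frac1{2\pi^2}\le\frac{\gamma(\tau,K)}{2s_1^0}\,7^{\,1-\lfloor n/2\rfloor}.$$
Thus $\log\Gamma\ge c\sqrt B$ for every class of encoders.

It remains to prove $\log\Gamma\ge cB^{3/2}/D^2$ for each of the three values of $D$ below. If $D>\epsilon\sqrt B/4$, this follows from the bound just proved. Otherwise, take $r$ from (9). It suffices to find an ordered pair with a common code to which Proposition 1 applies.

*Continuous embeddings: $D=d+\log B$.* Use Lemma 4 with $k=d$. The Borsuk–Ulam theorem gives $\alpha$ on the boundary of $[-1,1]^{d+1}$ with $E(\lambda_\alpha)=E(\lambda_{-\alpha})$. This pair is ordered, and (10) gives the required separation.

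*Finite codes: $D=k+\log B$ with $k=\lceil\sqrt b\rceil$.* The cube contains $2^{k(k+1)}>2^b$ points at mutual distance at least $2^{-k}$. Two of them give the same code. By (10), their separation is at least $e^{-(A+1)D}$.

*Linear sensors: $D=\log N+\log B$ with $N<\infty$.* Choose
$$q=\sum_{m=n+1}^{n+N+1}a_m\cos2\pi mx,\qquad Lq=0,\qquad\sum_m|a_m|=1.$$
The coefficients $\tau$ and $\tau\pm q$ have the same code. The quadratic form of $q$ vanishes on the span of $\sin j\pi x$, $j\le n$. The min-max principle therefore shows that both pairs $(\tau,\tau\pm q)$ are ordered.

For $|t|\le1$, let $h(t)=\Phi_{\tau+tq}(r)$ and $\mathcal R_t=(r-\partial_x^2-\tau-tq)^{-1}$. Then $\mathcal R_t\ge\mathcal R_*:=(r-\partial_x^2)^{-1}\ge0$. Differentiating $h'=-\operatorname{tr}(q\mathcal R_t)$ gives
$$-h''(t)=\operatorname{tr}(q\mathcal R_tq\mathcal R_t)\ge\operatorname{tr}(q\mathcal R_*q\mathcal R_*)\ge\sum_m\frac{a_m^2}{4(r+m^2\pi^2)^2}\ge cN^{-6}B^{-3}.$$
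The sum retains only the diagonal entries in the sine basis. Hence $|h(1)+h(-1)-2h(0)|\ge2e^{-7D}$, and one of the two pairs has $|\Lambda(r)|\ge e^{-7D}$. ∎

### B. Point sensors

**Theorem 2 (Lower bound for point sensors).** *We have $\log\Gamma(\mathcal E_{\rm pt})\ge cB^2$.*

*Proof.* Suppose that some scheme has worst-case gain at most $e^\ell$, where $\ell=\epsilon B^2$ and $\epsilon$ is a small absolute constant. Let $K$ be the controller selected by zero readings.

*Step 1: reduction to constants.* Choose continuous $0\le\chi_i\le1$ that vanish at the sensors and tend to $1$ in $L^1$. For $t\in[0,B]$, the controller $K$ is $\ell$-admissible for every $t\chi_i$, and $\varphi_{t\chi_i}\to\varphi_t$ locally uniformly. The uniform bound on $R_{t\chi_i}$ excludes $K\equiv-\varphi_t$. Hurwitz's theorem and passage to the limit show that $K$ is $\ell$-admissible for every constant $t\in[0,B]$.

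*Step 2: a bound on the phase.* Put $\mu=\sigma'/\sigma$. Then $\mu(s)=(1+o(1))/(2\sqrt s)$ uniformly on $\operatorname{Re}s\ge B$ as $B\to\infty$.

Fix $\xi\ge4B$, $h=\sqrt\xi/10$ and $t\in[0,B-h]$. For $\operatorname{Re}s\ge\xi/2$ and $0\le y\le h$, let $\rho_y=\varphi_{t+y}/\varphi_t$. Since $\partial_y\rho_y=-\mu(s-t-y)\rho_y$,
$$|\log\rho_y|\le0.2,\qquad\operatorname{Re}\partial_y\rho_y<0,\qquad\rho_h(\xi)\le e^{-0.04}.\tag{13}$$

Away from the poles of $K$, the curve $y\mapsto\rho_y+K/\varphi_t$ avoids zero and has strictly decreasing real part. It meets the imaginary axis at most once, so its argument changes by at most $2\pi$. For the pair $(t,t+h)$, continuation in $y$ produces a logarithm of $W$ that is continuous in $s$ and real for real $s$. It is therefore $w$. Consequently
$$|\operatorname{Im}w|\le2\pi,\qquad|\operatorname{Im}v|\le7\qquad\text{on }\operatorname{Re}s\ge\xi/2.\tag{14}$$

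Interior derivative estimates give $|w'(\xi)|+|\rho_h'(\xi)|\le C/\xi$. Moreover, (7) reads
$$W=1+S_t(\rho_h-1),\qquad e^v-1=(1-S_t)\frac{1-\rho_h}{\rho_h}.\tag{15}$$
Suppose that $S_t(\xi)=1/2$. Differentiate the first identity in $s$ and use (13). Together with $\partial_tS_t=-S_t(1-S_t)\mu(s-t)$, this gives
$$|\partial_sS_t(\xi)|\le\frac{C_1}\xi,\qquad\partial_tS_t(\xi)\le-\frac1{10\sqrt\xi},\tag{16}$$
with $C_1$ absolute.

*Step 3: a barrier.* Set $M=20C_1+1$ and $\xi_1=(B/4M)^2$. On $[4B,\xi_1]$, define
$$t(\xi)=\tau+M(\sqrt\xi-2\sqrt B),\qquad\theta(\xi)=S_{t(\xi)}(\xi).$$
Here $t(\xi)+\sqrt\xi/10<B$, and $\theta$ is real and smooth.

Apply Lemma 3 to the ordered pair $(\tau,\tau+1)$. At $s=4B$ we have $|\varphi_{\tau+1}/\varphi_\tau-1|\ge cB^{-1/2}$. Hence (7) gives
$$|\theta(4B)|\le CB^{5/2}e^{-c\sqrt B}<1/2.$$
Wherever $\theta=1/2$, (16) gives $\theta'\le(C_1-M/20)/\xi<0$. Thus $\theta$ cannot reach $1/2$ from below, and $\theta(\xi_1)<1/2$.

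On the other hand, Lemma 2 and (14) apply at $\xi_1$ with $t=t(\xi_1)$. They give $|v(\xi_1)|\le Ce^{-c/\epsilon}$. For small $\epsilon$, (13) and (15) then imply $\theta(\xi_1)>1/2$, a contradiction. ∎

### C. Sampled controllers and the DeepONet-LSTM

Now let $p$ be sampled with period $\Delta t$, and let $U$ be held constant between samples. If $g$ is the impulse response of (1), the sampled plant is
$$G(\zeta)=\sum_{k\ge1}g_k\zeta^{-k},\qquad g_k=\int_{(k-1)\Delta t}^{k\Delta t}g(t)\,dt,$$
continued meromorphically to $|\zeta|>1$. A *sampled linear controller* is a real proper rational function $K(\zeta)$. It stabilizes the plant if $S=(1+KG)^{-1}$, $KS$ and $GS$ are bounded and analytic in $|\zeta|>1$. Its noise gain is $\sup_{|\zeta|>1}|KS|$.

**Theorem 3 (Lower bound under sampling).** *Let $1\le d\le c\sqrt B$, and let $E:\mathcal K_B\to\mathbb R^d$ be continuous. Assign any sampling period and any sampled linear controller to each code. Then some $\lambda\in\mathcal N$ is either not stabilized or has noise gain at least*
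$$\exp\Big(\frac{cB^{3/2}}{(d+\log B)^2}\Big).$$

*Proof.* Take the antipodal pair and the value of $\ell$ used for continuous embeddings in Theorem 1. The two plants share their unstable eigenvalues $s_j^0$. Suppose that both gains are at most $e^\ell$. We verify the facts used in Lemmas 2 and 3.

For real $a$ outside the spectrum, (2) gives
$$\frac{\varphi(a)}{\varphi(a+i\omega)}=\prod_j\Big(1+\frac{i\omega}{a-s_j}\Big)^{-1}.$$
This is the Fourier transform of a probability density, namely that of a convergent sum of independent signed exponential variables; compare [18]. Taking $a>s_1$ shows that $g\ge0$. Hence
$$|G(e^{s\Delta t})|\le1/\varphi(\operatorname{Re}s),\qquad\operatorname{Re}s\ge B.\tag{17}$$

Taking $a=0$ shows that $1/\varphi(i\omega)$ is the Fourier transform of a function $\tilde g$ with $\|\tilde g\|_{L^1(\mathbb R)}=1/|\varphi(0)|$. Moving the contour of inversion gives $g(t)-\tilde g(t)=\sum_{j\le n}e^{s_j^0t}/\varphi'(s_j^0)$ for all real $t$. Define $\tilde g_k$ like $g_k$, and put $\zeta_j=e^{s_j^0\Delta t}$. Then
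$$G(\zeta)=\sum_{k\ge1}\tilde g_k\zeta^{-k}+\sum_{j\le n}\frac{\zeta_j-1}{s_j^0\,\varphi'(s_j^0)(\zeta-\zeta_j)}.$$
On $|\zeta|=1$, the last sum equals $\sum_{k\le0}\tilde g_k\zeta^{-k}$. By (8), $|G|\le C\sqrt B$ there.

Boundedness of $G_1S_1$ forces $S_1(\zeta_j)=0$. Therefore
$$\frac{S_1}{S_2}=1+KS_1(G_2-G_1)=S_1+(1-S_1)\frac{G_2}{G_1}$$
is analytic in $|\zeta|>1$ and equals $\varphi_1'(s_j^0)/\varphi_2'(s_j^0)$ at $\zeta_j$. It is bounded by $C\sqrt Be^\ell$, and so is its reciprocal.

The common unstable factors cancel in $\varphi_2/\varphi_1$, so this ratio and its reciprocal are bounded by $C$ on $\mathbb C_+$. Define
$$W(s)=\frac{S_1}{S_2}(e^{s\Delta t})\,\frac{\varphi_2(s)}{\varphi_1(s)}.$$
Then $|\log|W||\le2\ell$, $W$ is positive on the positive axis, and $W(s_j^0)=1$ for $j\le n$. The proof of Lemma 3 applies with these points as the zeros of $w$. The proof of Lemma 2 applies by (17), since $|1-S_i|\le e^\ell|G_i|$. The contradiction in Proposition 1 follows. ∎

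**Remark 1.** In the network of [4], $\lambda\mapsto z_\lambda\in\mathbb R^{d_\lambda}$ is continuous. Suppose that each code determines a rest state with zero measurement and zero output, at which the recurrent and output maps are differentiable. The linearization there is a sampled linear controller. Theorem 3 applies to it when $d_\lambda\le c\sqrt B$, regardless of the hidden dimension and the training loss.

**Remark 2.** Theorems 1 and 3 use only trigonometric perturbations of $\tau$. Fix $m$, and multiply their amplitudes by $B^{-m}$, or by $(BN)^{-m}$ in the linear sensor argument. This changes only $A$. Both theorems thus remain valid on $\{\|\lambda-\tau\|_{C^m}\le1\}$, with constants depending on $m$. Theorem 2 does rely on the absence of a smoothness bound.

## V. Controllers Attaining the Bounds

We use Carleson's corona theorem with Wolff's estimate [19, Ch. VIII]. If $f_1,f_2\in H^\infty$ satisfy $\delta\le\max\{|f_1|,|f_2|\}\le1$, then there are $g_1,g_2\in H^\infty$ with $g_1f_1+g_2f_2=1$ and $\|g_i\|_\infty\le C\delta^{-4}$. For real data, symmetrization gives real $g_i$.

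**Lemma 5 (A common controller).** *For each $A\ge1$ there is $\beta\ge4$ with the following property. Let $\lambda_0\in\mathcal F\subset\mathcal K_B$, let $D\ge1$ be an integer, let $\ell\ge\max\{D,\sqrt B\}$, and put $r=D\ell$. Suppose that a real $F\in H^\infty$ satisfies, for all $\lambda\in\mathcal F$,*
$$|F|\le e^{\sqrt B},\quad|F\psi_\lambda|\le1\ \text{ on }\mathbb C_+,\qquad|F\psi_{\lambda_0}|\ge e^{-AD}\ \text{ for }|s|\ge r.\tag{18}$$
*Suppose also that, for $\lambda\in\mathcal F$ and $s\in\mathbb C_+$,*
$$\Big|\frac{\psi_\lambda}{\psi_{\lambda_0}}-1\Big|\le\begin{cases}\beta^{-D},&r/\beta\le|s|\le\beta r,\\1/4,&|s|\ge\beta r.\end{cases}\tag{19}$$
*Then there are real rational $X,Y\in H^\infty$ with $X(\infty)=1$, $Y(\infty)=0$ and*
$$\|X\|_\infty,\|Y\|_\infty\le e^{C\ell},\qquad\|X\psi_\lambda+Y/\sigma-1\|_\infty\le2/3\quad(\lambda\in\mathcal F),\tag{20}$$
*where $C$ depends only on $A$. Whenever (20) holds, $K=Y/X$ stabilizes $\lambda$, and all four closed-loop maps have norm at most $3e^{(C+1)\ell}$.*

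*Proof.* Let $\Theta(s)=\exp(2\ell-2\sqrt{s+\ell^2})$. On $\mathbb C_+$,
$$e^{-|s|/\ell}\le|\Theta|\le1,\qquad|\Theta\sigma|\le e^{2\ell-(\sqrt2-1)\sqrt{|s|}}.$$
Set
$$f_1=F\psi_{\lambda_0}\Big(\frac s{s+r}\Big)^D,\qquad f_2=\Theta\Big(\frac r{s+r}\Big)^D.$$
Then $|f_1|\ge(2e^A)^{-D}$ for $|s|\ge r$, and $|f_2|\ge(2e)^{-D}$ for $|s|\le r$. The corona theorem gives $g_1,g_2$ of norm at most $a^D$, where $a\ge1$ depends only on $A$. Take $\beta=4a$ and
$$X=g_1F\Big(\frac s{s+r}\Big)^D,\qquad Y=g_2f_2\sigma.$$
These functions satisfy the norm bounds and $X\psi_{\lambda_0}+Y/\sigma=1$. At infinity, $Y\to0$ and $X\to1$.

The error in (20) is $X(\psi_\lambda-\psi_{\lambda_0})$. It is at most $1/2$ in each of three regions.

- For $|s|\le r/\beta$, (18) bounds it by $2(a/\beta)^D$.
- For $r/\beta\le|s|\le\beta r$, we have $|X\psi_{\lambda_0}|\le a^D$, and (19) applies.
- For $|s|\ge\beta r$, we have $|g_2f_2|\le(a/\beta)^D$. Thus $|X\psi_{\lambda_0}|\le2$, and (19) applies.

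By (2), the functions $\psi_\lambda$ and $1/\sigma$ are bounded on $\operatorname{Re}s>-1$, uniformly in $\lambda$. They are therefore uniformly Lipschitz on $\mathbb C_+$. Replacing $X,Y$ by $X(s+\delta),Y(s+\delta)$ raises the bound $1/2$ by an arbitrarily small amount when $\delta>0$ is small. The shifted functions are continuous on the closed half-plane and at infinity. They are uniform limits of real polynomials in $1/(s+1)$ with the same values at infinity. This gives rational $X,Y$ satisfying (20).

With $Q=X\psi_\lambda+Y/\sigma$, the four closed-loop maps are $X\psi_\lambda/Q$, $Y\psi_\lambda/Q$, $X/(\sigma Q)$ and $Y/(\sigma Q)$. Since $|Q|\ge1/3$, Lemma 1(i) bounds them. ∎

We next specify the features to be encoded. For an integer $0\le k\le\sqrt B$ and a small absolute constant $\epsilon_1$, set
$$D=\lfloor\epsilon_1(k+\log B)\rfloor,\qquad r=B^{3/2}/D,\qquad\ell=B^{3/2}/D^2.\tag{21}$$
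The function
$$Z(s)=\frac{(s-4B)^{2/3}-(r-4B)^{2/3}}{(s-4B)^{2/3}+(r-4B)^{2/3}}$$
maps the sector $\{|\arg(s-4B)|<3\pi/4\}\subset\Sigma$ conformally onto the unit disc. Expand $\Phi_\lambda=\sum_{i\ge0}c_i(\lambda)Z^i$. The coefficients are real, and Lemma 1(ii) gives $|c_i(\lambda)|\le C\sqrt B$.

Call a nonempty set $\mathcal F\subset\mathcal K_B$ a *$k$-cluster* if all $\lambda,\lambda'\in\mathcal F$ satisfy
$$|\bar\lambda-\bar\lambda'|\le1,\qquad|c_i(\lambda)-c_i(\lambda')|\le e^{-k}\quad(0\le i<k).$$

**Lemma 6 (Stabilization of a cluster).** *For sufficiently small $\epsilon_1$, every $k$-cluster satisfies the hypotheses of Lemma 5, with the parameters (21) and an absolute constant $A$.*

*Proof.* Fix $\lambda_0\in\mathcal F$ and take
$$F=\exp\Big(\frac{\bar\lambda_0}{2\sqrt{s+B}}-\frac{MB^{3/2}}{s+\sqrt{Bs}+B}-M\Big).$$
For $s\in\mathbb C_+$ with $|s|\ge2B$, Lemma 1(iii) gives
$$\Big|\Phi_\lambda+\frac{\bar\lambda_0}{2\sqrt{s+B}}\Big|\le CB^2|s|^{-3/2}+C.$$
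For $|s|\le2B$ we use $|\psi_\lambda|\le e^{\sqrt B}$. On all of $\mathbb C_+$,
$$\operatorname{Re}\frac{B^{3/2}}{s+\sqrt{Bs}+B}\ge\frac{cB^2}{(|s|+B)^{3/2}},\qquad|s+\sqrt{Bs}+B|\ge|s|.$$
A large absolute $M$ thus gives the upper bounds in (18). For $|s|\ge r$, the same estimates give $\log|F\psi_{\lambda_0}|\ge-C-CB^{3/2}/r\ge-AD$. This fixes $A$ and $\beta$ independently of $\epsilon_1$.

Require $\epsilon_1\le1/(32\beta)$. Then $r/\beta\ge16B$ and $D\le\sqrt B\le\ell$. Let $\Lambda=\Phi_\lambda-\Phi_{\lambda_0}$, and let $s\in\mathbb C_+$ satisfy $|s|\ge r/\beta$. Lemma 1(iii) gives
$$|\Lambda|\le C\big(B^2|s|^{-3/2}+B|s|^{-1}+|s|^{-1/2}\big).\tag{22}$$
Also $|\arg(s-4B)|\le2\pi/3$. Hence $1-|Z(s)|\ge c\vartheta^{2/3}\ge c\vartheta$, where $\vartheta=\min\{|s|/r,r/|s|\}$. Splitting the Taylor series after $k$ terms gives
$$|\Lambda|\le ke^{-k}+C\sqrt B\,\vartheta^{-1}e^{-ck\vartheta}.\tag{23}$$
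Choose $C_2\ge1$ and $c_2>0$, depending only on $\beta$, so that (23) is at most $e^{-c_2k}$ whenever $k>C_2\log B$ and $\vartheta\ge1/\beta$.

If $k\le C_2\log B$, then (22) gives $|\Lambda|\le B^{-1/5}$ for all $|s|\ge r/\beta$. This proves (19), provided that $\epsilon_1(C_2+1)\log\beta\le1/6$.

If $k>C_2\log B$, then $D\le2\epsilon_1k$. For small $\epsilon_1$, the bound $|\Lambda|\le e^{-c_2k}$ gives the first line of (19). For $\beta r\le|s|\le B^{11/8}$, we have $k\vartheta\ge D\vartheta\ge B^{1/8}$, and (23) gives $|\Lambda|\le1/8$. For $|s|\ge B^{11/8}$, (22) gives $|\Lambda|\le CB^{-1/16}\le1/8$. This proves the second line. ∎

**Theorem 4 (Order of the least noise gain).** *Let $1\le N\le\infty$, $d\ge1$ and $b\ge2\log_2B$. With the rates (4),*
$$\log\Gamma(\mathcal E_{N,d})\asymp\ell_{N,d},\qquad\log\Gamma(\mathcal E_b)\asymp\ell_b,\qquad\log\Gamma(\mathcal E_{\rm pt})\asymp B^2.$$
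*Strictly proper rational controllers attain the upper bounds for all four closed-loop maps. In the first case, their coefficients can be chosen continuous in the code. In the last case, one controller serves all of $\mathcal K_B$.*

*Proof.* Theorems 1 and 2 give the lower bounds.

*Continuous embeddings.* It suffices to treat finite $N$. Let $\lambda^N$ be the step function of averages of $\lambda$ over $N$ equal cells. Take $k=0$ if $N<B^5$, and otherwise take $k=\lfloor\min\{d-1,\sqrt B,\frac14\log N\}\rfloor$. Then $\ell\le C\ell_{N,d}$ in (21). Define
$$E(\lambda)=\big(\bar\lambda,c_0(\lambda^N),\dots,c_{k-1}(\lambda^N)\big),$$
which is a continuous function of the $N$ averages.

The primitive of $\lambda-\lambda^N$ is bounded by $2B/N$. When $k\ge1$, Lemma 1(ii) and Cauchy's estimate therefore give
$$|c_i(\lambda)-c_i(\lambda^N)|\le CBN^{-1/2}\le e^{-k}/4.$$
Cover the range of $E$ by finitely many open cubes of side $e^{-k}/2$, each meeting the range. Their preimages are $k$-clusters, so Lemmas 5 and 6 give a pair $(X_i,Y_i)$ for each cube. With a subordinate partition of unity $\chi_i$, set
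$$(X_z,Y_z)=\sum_i\chi_i(z)(X_i,Y_i).$$
Condition (20) is convex in $(X,Y)$. It thus holds for $(X_z,Y_z)$ and every $\lambda$ with $E(\lambda)=z$. The controllers $Y_z/X_z$ have bounded order and coefficients continuous in $z$.

*Finite codes.* Quantize $\bar\lambda$ with step $1$, and quantize $c_0,\dots,c_{k-1}$ with step $e^{-k}$. Each nonempty cell is a $k$-cluster, and the code needs at most $\log_2(3B)+Ck(k+\log B)$ bits. Take $k=0$ if $b\le\log^2B$. Otherwise take $k=\lfloor\min\{c\sqrt b,\sqrt B\}\rfloor$ with $c$ small. The code then fits in $b$ bits, and $\ell\le C\ell_b$.

*No information.* Apply Lemma 5 with
$$\mathcal F=\mathcal K_B,\quad\lambda_0=0,\quad D=1,\quad r=\ell=M_1B^2,\quad F=\exp(-MB/\sqrt{s+B}).$$
Lemma 1 gives $\log|\psi_\lambda|\le CB(|s|+B)^{-1/2}$ on $\mathbb C_+$. Hence (18) holds with $A=M$, for a large absolute $M$ and every $M_1\ge1$. For $|s|\ge r/\beta$, Lemma 1(ii) gives $|\Phi_\lambda|\le C\sqrt{\beta/M_1}$. A large absolute $M_1$ then gives (19). ∎

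## VI. Conclusion

For LTI output feedback of (1), this paper determines the logarithm of the least noise gain, up to constant factors, as a function of the information kept about the coefficient. Reaching the full-information order requires an embedding dimension comparable to the number of unstable modes and exponentially many linear sensors. The restriction on the embedding also binds the linearization of a DeepONet-LSTM, and a larger recurrent block does not remove it.

The results are asymptotic in $B$ and make no numerical prediction for the value $B=50$ simulated in [4]. They do not cover general time-varying controllers, or nonlinear controllers that identify $\lambda$ from the measured flux. The corresponding trade-off for such controllers is left open, as are the sharp constants.

## References

[1] A. Smyshlyaev and M. Krstic, "Backstepping observers for a class of parabolic PDEs," *Syst. Control Lett.*, vol. 54, 2005.

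[2] L. Bhan, Y. Shi, and M. Krstic, "Neural operators for bypassing gain and control computations in PDE backstepping," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[3] M. Krstic, L. Bhan, and Y. Shi, "Neural operators of backstepping controller and observer gain functions for reaction–diffusion PDEs," *Automatica*, vol. 164, 2024.

[4] J. Zhang, J. Qi, and L. Jiang, "DeepONet-LSTM neural operator for output feedback control of reaction diffusion PDEs," arXiv:2608.24699, 2026.

[5] S. Lanthaler and A. M. Stuart, "The parametric complexity of operator learning," arXiv:2306.15924, 2023.

[6] H. Schaeffer, "Neural network approximation and structural complexity of semilinear PDEs with lower bounds," arXiv:2610.40384, 2026.

[7] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, 1989.

[8] G. Zames, "On the metric complexity of causal linear systems: ε-entropy and ε-dimension for continuous time," *IEEE Trans. Autom. Control*, vol. 24, 1979.

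[9] M. Vidyasagar and N. Viswanadham, "Algebraic design techniques for reliable stabilization," *IEEE Trans. Autom. Control*, vol. 27, 1982.

[10] A. Tannenbaum, "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor," *Int. J. Control*, vol. 32, 1980.

[11] M. Fu, "Minimum switching control for adaptive tracking," in *Proc. IEEE Conf. Decision and Control*, 1996.

[12] B. D. O. Anderson *et al.*, "Multiple model adaptive control. Part 1: Finite controller coverings," *Int. J. Robust Nonlinear Control*, vol. 10, 2000.

[13] J. A. Preiss and G. S. Sukhatme, "Suboptimal coverings for continuous spaces of control tasks," arXiv:2104.11865, 2021.

[14] J.-M. Coron and H.-M. Nguyen, "Null controllability and finite time stabilization for the heat equations with variable coefficients in space in one dimension via backstepping approach," *Arch. Ration. Mech. Anal.*, vol. 225, 2017.

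[15] C. Ganesh and J. B. Pearson, "Design of optimal control systems with stable feedback," in *Proc. American Control Conf.*, 1986.

[16] J. S. Freudenberg and D. P. Looze, "A sensitivity tradeoff for plants with time delay," *IEEE Trans. Autom. Control*, vol. 32, 1987.

[17] J. Pöschel and E. Trubowitz, *Inverse Spectral Theory*. Academic Press, 1987.

[18] I. J. Schoenberg, "On Pólya frequency functions. I," *J. Analyse Math.*, vol. 1, 1951.

[19] J. B. Garnett, *Bounded Analytic Functions*. Academic Press, 1981.
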